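# The spectral shift of large rank perturbations of Wigner matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a deformation creates $r$ outliers in the spectrum of a Wigner matrix, the bulk loses $r$ eigenvalues. We study this loss through the spectral shift $\xi(E)$, the net number of eigenvalues that the perturbation carries across a bulk energy $E$. For any two bounded deformations of the same Wigner matrix with finite fourth moments, $\xi(E)$ is within a bounded Wasserstein distance of a Gaussian variable of variance $\frac{2}{\pi^2}\log(1+\Lambda)$. Here $\Lambda$ is an explicit distance between the deformations, and the order of the error is optimal. For $r$ spikes on a full rank background, the variance is asymptotic to $\frac{2}{\pi^2}\log r$, however slowly $r$ grows. We deduce that, in a single sample, the displacements of the bulk eigenvalues have a Gaussian histogram.

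## 1 Introduction

The theory of spiked random matrices deals mostly with the eigenvalues that leave the bulk. Those that stay must rearrange themselves to fill the vacancies. By interlacing, a perturbation of rank $r$ moves each of them past at most $r$ unperturbed eigenvalues. We show that this motion is deterministic up to a Gaussian term of order $\sqrt{\log r}$ level spacings.

### 1.1 Formulation of the problem

Let $R$ be a real symmetric $N\times N$ matrix with independent entries on and above the diagonal, such that
$$\mathbf E R_{ij}=0,\qquad \mathbf E R_{ij}^2=1+\delta_{ij},\qquad \mathbf E R_{ij}^4\le m_4 .$$
Put $H=N^{-1/2}R$. We compare two matrices with the same noise,
$$W=H+S,\qquad W_0=H+S_0,$$
where $S$ and $S_0$ are real symmetric and non-random. Eigenvalues are numbered in decreasing order. Let $n_S(E)$ be the number of eigenvalues of $H+S$ in $(E,\infty)$. Krein's *spectral shift* is
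$$\xi(E)=n_S(E)-n_{S_0}(E).$$

Write $\nu_S$ for the empirical spectral distribution (ESD) of $S$, and $g_\nu(z)=\int (x-z)^{-1}d\nu(x)$. Pastur's equation [16]
$$g_{\mu_S}(z)=g_{\nu_S}(\omega_S(z)),\qquad \omega_S(z)=z+g_{\mu_S}(z),\qquad z\in\mathbb C_+, \tag{1.1}$$
defines a probability measure $\mu_S$ that approximates the ESD of $H+S$. Biane [3] proved that $\omega_S$ extends continuously to $\mathbb R$ and that $\mu_S$ has density $\rho_S=\pi^{-1}\Im\omega_S$. He also showed that if $w\in\mathbb C_+$ and $E=w-g_{\nu_S}(w)$ is real, then $w=\omega_S(E)$. These facts hold with any probability measure in place of $\nu_S$. We set
$$\bar n_S(E)=N\mu_S((E,\infty)),\qquad \bar\xi(E)=\bar n_S(E)-\bar n_{S_0}(E).$$

Capitaine et al. [6] located finitely many outliers on a full rank background. Péché [18] and Huang [13] treated a growing number of spikes on a zero background. Afanasiev, Berlyand and Kiyashko [1] allowed both features at once. They found the correction $\frac rN\mu_1$ to the limiting ESD, with Stieltjes transform $g_{\nu_1}(\omega)\omega'$, and described $\mu_1$ away from the bulk. For fixed rank and Gaussian noise, the corresponding correction is due to Shlyakhtenko [20].

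The measure $\mu_1$ also has a part inside the bulk, which compensates for the outliers. We ask whether this part can be seen by counting eigenvalues, and with what random error. The counting function of one Wigner matrix fluctuates on the scale $\sqrt{\log N}$; see Gustavsson [12], Bourgade and Mody [4], and Landon and Sosoe [15]. This hides the effect when $r$ is small. The question is how much of the fluctuation cancels in $\xi(E)$.

Physicists have studied spectral shifts under the name of parametric number variance [11], and for rank one perturbations [2]. Dietz et al. [10] considered the variance of $\xi$ and the histogram of level shifts when diagonal entries or rows of a Gaussian matrix are resampled, using perturbative and field-theoretic arguments.

The closest rigorous results known to us concern other statistics of two deformations. Cipolloni, Erdős and Schröder [8] proved asymptotic independence of eigenvalue gaps along a one-parameter family. Cipolloni, Erdős, Henheik and Kolupaiev [7] proved a two-resolvent local law and eigenvector decorrelation for general pairs. These works assume that all moments are finite. Their estimates allow factors $N^\varepsilon$, and so do not resolve ranks $r=N^{o(1)}$.

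Our first theorem needs no structure of $S-S_0$. For the other two we use the following version of the setting of [1].

**Assumption 1.** The norms of $S$ and $S_0$ are bounded, and $\nu_{S_0}$ converges weakly to a measure $\nu_0$.

**Assumption 2.** The rank $r$ of $S-S_0$ satisfies $r\to\infty$ and $r=o(N)$, and $\operatorname{Tr}(S-S_0)^2\ge cr$ for a fixed $c>0$.

**Assumption 3.** The measures $\frac Nr(\nu_S-\nu_{S_0})$ converge, on smooth test functions, to a finite signed measure $\nu_1$.

For example, $S_0$ may be obtained from $S$ by moving $r$ well separated spikes into $\operatorname{supp}\nu_0$. We write $\omega_0$ and $\rho_0$ for the functions given by (1.1) with $\nu_0$ in place of $\nu_S$.

### 1.2 Motivation: the effect of a signal on the noise spectrum

In the model of weight matrices discussed in [1], the outliers are regarded as signal and the bulk as noise. The number of outliers grows with the size of the layer at an unspecified rate. It is then natural to ask how accurately the bulk of $W$ reproduces the spectrum of the matrix $W_0$ without spikes. Theorem 2.3 answers this for every rate of growth $r=o(N)$.

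## 2 Main results

We say that $(S,E)$ lies in the *$\kappa$-bulk* if $\|S\|\le1/\kappa$ and $\rho_S(E)\ge\kappa$. For two such pairs $(S_a,E_a)$ and $(S_b,E_b)$, put
$$\Lambda_{ab}=\operatorname{Tr}P^2+\Big|\operatorname{Tr}P\,|S_a-\omega_{S_a}(E_a)|^{-2}\Big|,\qquad P=(S_b-E_b)-(S_a-E_a).$$
The quantity $\Lambda_{ab}/N$ is essentially the control parameter of [7]. Lemma 3.1 shows that $\Lambda_{ab}$ and $\Lambda_{ba}$ are comparable.

Let $Z$ be a standard Gaussian variable and $\|\cdot\|_p$ the $L^p$ norm. Let $d_W(X,X')$ be the supremum of $|\mathbf E\psi(X)-\mathbf E\psi(X')|$ over $1$-Lipschitz functions $\psi$.

**Theorem 2.1.** *Let $(S_a,E_a)$, $1\le a\le k$, lie in the $\kappa$-bulk, and let $c_a\in[-1,1]$. Put*
$$\Xi=\sum_a c_a\big(n_{S_a}(E_a)-\bar n_{S_a}(E_a)\big),\qquad V=\max\Big\{0,\ \frac1{\pi^2}\sum_{a,b}c_ac_b\log\frac N{1+\Lambda_{ab}}\Big\}.$$
*Then, with $C$ depending only on $k$, $\kappa$ and $m_4$,*
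$$d_W(\Xi,\sqrt V Z)+\big|\,\|\Xi\|_2-\sqrt V\,\big|\le C. \tag{2.1}$$
*In particular, if $(S_0,E)$ and $(S,E)$ lie in the $\kappa$-bulk and $\Lambda$ is their distance, then*
$$d_W\Big(\xi(E)-\bar\xi(E),\ \tfrac1\pi\sqrt{2\log(1+\Lambda)}\,Z\Big)+\Big|\sqrt{\operatorname{Var}\xi(E)}-\tfrac1\pi\sqrt{2\log(1+\Lambda)}\Big|\le C. \tag{2.2}$$

For a growing number of spikes this gives the following limit laws. Put $\sigma_r=\pi^{-1}\sqrt{2\log r}$.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, and let $E_1,\dots,E_l$ be distinct points at which $\rho_0>0$. Then the variables $(\xi(E_i)-\bar\xi(E_i))/\sigma_r$ converge jointly in distribution to independent standard Gaussians. If Assumption 3 also holds and $\rho_0(E)>0$, then*
$$\frac{\xi(E)}r\to\frac1\pi\int\arg\big(x-\omega_0(E)\big)\,d\nu_1(x)\quad\text{in }L^2. \tag{2.3}$$

The last theorem concerns individual eigenvalues. We measure them in units of the mean level spacing:
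$$\hat\lambda_j=\bar n_S(\lambda_j(W)),\qquad \hat\lambda_j^0=\bar n_{S_0}(\lambda_j(W_0)).$$

**Theorem 2.3.** *Let Assumptions 1 and 2 hold, and let $\rho_0>0$ on $[E_-,E_+]$, where $E_-<E_+$. Put $I=\{j:\lambda_j(W_0)\in(E_-,E_+]\}$. Then for every real $y$,*
$$\frac1{|I|}\#\big\{j\in I:\ \hat\lambda_j-\hat\lambda^0_j\le y\sigma_r\big\}\to\mathbf P(Z\le y)\quad\text{in probability.}$$

*Remarks*

1. Since $\xi(E)$ is an integer, the Wasserstein distance in (2.2) is bounded below when $\Lambda\ge1$. Thus the rate $(\log\Lambda)^{-1/2}$ in the normalized central limit theorem is optimal. Also, $\xi(E)-\bar\xi(E)$ is tight if and only if $\Lambda$ stays bounded.
2. Theorem 2.1 covers perturbations of full rank, and the matrices $S_a$ need not commute. In Theorems 2.2 and 2.3, the limiting fluctuations do not depend on the sizes or directions of the spikes, or on whether they create outliers.
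3. The limit in (2.3) is what Stieltjes inversion of the formula in [1] gives for $\mu_1((E,\infty))$. The new point is that it holds for a sharp cutoff in the bulk and for every $r\to\infty$. When $r=O(\sqrt{\log N})$, it fails if $n_{S_0}(E)$ is replaced by any non-random number, by (2.1) with $k=1$.
4. Theorem 2.3 describes the histogram over $j$. It makes no claim about one prescribed index.

Section 3 introduces an interpolation in the strength of the noise, and Section 4 controls the Stieltjes transform along it. The main step is in Section 5: a two-resolvent estimate with no loss in $N$, not even a logarithmic one. The theorems are proved in Sections 6 and 7, and three auxiliary lemmas in Appendix A.

We use the method of characteristics, which goes back to [16] and was developed for local laws and central limit theorems in [14, 21]. See [5] for a recent application to counting functions. The Riccati equation for two resolvents appears in [7, 9]. What removes the loss is the almost conserved quantity (5.1), whose leading error terms vanish when the two deformations coincide.

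## 3 Equations for the resolvents

Throughout, $N$ is large, since (2.1) is trivial for bounded $N$. The constants $C,c>0$ depend on $k,\kappa,m_4$, and on the exponent $p$ when one is present. We write $\langle A\rangle=N^{-1}\operatorname{Tr}A$ and use the principal branch of the logarithm.

Call a real symmetric matrix $S$ *admissible* if $\|S\|\le1/\kappa$ and there is a number $m$ with
$$m=\langle M\rangle,\qquad M=(S-m)^{-1},\qquad \Im m\ge\kappa .$$
Then $m=\omega_S(0)$. Taking imaginary parts gives $\langle MM^*\rangle=1$, so $|m|\le1$ and $\|M^{\pm1}\|\le C$.

Replacing $S_a$ by $S_a-E_a$ and decreasing $\kappa$, we may assume that all $E_a=0$ and all $S_a$ are admissible. Put $w_{ab}=\langle M_aM_b^*\rangle$ and $\beta_{ab}=1-w_{ab}$. Note that $|w_{ab}|\le1$.

**Lemma 3.1.** *For admissible matrices the following hold.*

(i) $\Re(1-\langle M_aM_b\rangle)\ge c$ *and* $|m_a-m_b|\le C\langle|S_a-S_b|\rangle$.

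(ii) $\Re\beta_{ab}\ge0$ *and* $c\Lambda_{ab}\le N|\beta_{ab}|\le C\Lambda_{ab}$.

(iii) $\bar n_S(0)=N+\frac N\pi\Im\big(\langle\log(S-m)\rangle+m^2/2\big)$.

(iv) *If $\|S'-S\|\le c$, then $S'$ is admissible with constant $\kappa/2$.*

For $0\le t\le t_1:=1-1/N$, put
$$\tau=1-t,\qquad s=N\tau\in[1,N].$$
For a real symmetric matrix $Y$, define
$$G_a=(Y+S_a-\tau m_a)^{-1},\qquad d_a=\langle G_a\rangle-m_a,\qquad h=1+\max_a|\langle G_a\rangle|,$$
$$\ell_a=\operatorname{Tr}\log(Y+S_a-\tau m_a)-\operatorname{Tr}\log(S_a-m_a)-Ntm_a^2/2 .$$
In all probabilities and expectations we take $Y=\sqrt t\,H$. At $t=0$ this gives $G_a=M_a$ and $d_a=\ell_a=0$.

Let $\partial_{ij}$ be the derivative with respect to $Y_{ij}=Y_{ji}$, and let $\Delta_{ij}=\partial_{ij}Y$. Set
$$\mathcal L=\partial_t+\frac1{2N}\sum_{i\le j}(1+\delta_{ij})\partial_{ij}^2,\qquad \Gamma(F,F')=\frac1N\sum_{i\le j}(1+\delta_{ij})\,\partial_{ij}F\,\partial_{ij}F',$$
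and $\Gamma(F)=\Gamma(F,\bar F)$. Then $\mathcal L(FF')=F\mathcal LF'+F'\mathcal LF+\Gamma(F,F')$.

Let $G,G'$ be any of the symmetric matrices $G_a,G_a^*$, and let $d,d'$ be the corresponding numbers $d_a,\bar d_a$. We have
$$\partial_{ij}G=-G\Delta_{ij}G,\qquad \frac1N\sum_{i\le j}(1+\delta_{ij})\Delta_{ij}A\Delta_{ij}=\langle A\rangle+\frac{A^T}N .$$
These identities give $\mathcal LG=d\,G^2+G^3/N$, and
$$\mathcal Ld=d\langle G^2\rangle+\tfrac1N\langle G^3\rangle,\qquad \mathcal L\ell_a=-\tfrac12\big(Nd_a^2+\langle G_a^2\rangle\big), \tag{3.1}$$
$$\mathcal L\langle GG'\rangle=\langle GG'\rangle^2+\mathcal E(G,G'), \tag{3.2}$$
where
$$\mathcal E(G,G')=d\langle G^2G'\rangle+d'\langle GG'^2\rangle+\tfrac1N\langle G^3G'+GG'^3+GG'GG'\rangle .$$

A *word of length $p$* is $\tau^{p-1}$ times a product of $p$ factors of the form $G_a$ or $G_a^*$. Only words of bounded length will occur. We have $\|G_a\|\le C/\tau$ and
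$$\langle G_aG_a^*\rangle=\tau^{-1}(1+\Im d_a/\Im m_a). \tag{3.3}$$
Hence every word $A$ satisfies
$$\langle AA^*\rangle\le Ch/\tau,\qquad|\langle A\rangle|\le Ch,\qquad\Gamma(s\langle A\rangle)\le Ch/\tau. \tag{3.4}$$
For the last bound, note that $\partial_{ij}(s\langle A\rangle)$ is a sum of $p$ terms $-\operatorname{Tr}\Delta_{ij}A'$, with words $A'$ of length $p+1$. It follows from (3.4) that
$$|\mathcal E(G,G')|\le Ch\tau^{-2}(|d|+|d'|+1/s). \tag{3.5}$$

For Gaussian $H$ one has $\frac d{dt}\mathbf EF=\mathbf E\mathcal LF$. We now bound the error in this identity for general $H$.

Let $x$ be the real vector formed by all the $\Im\ell_a$ and by the real and imaginary parts of $s\langle A\rangle$ for all words of length $1$ or $2$. An arbitrary change of one entry $Y_{ij}=Y_{ji}$ changes $x$ by at most a constant $C_0$. For $\Im\ell_a$ this follows from interlacing. For $s\langle A\rangle=\operatorname{Tr}\tau A$ it holds because $\tau A$ has bounded norm and changes by a matrix of rank at most $4$.

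For a smooth function $f(t,x)$, put
$$f^*=\sup_{|x'-x|\le C_0}\ \sum_{n=1}^4|\nabla_x^nf(t,x')| .$$
Let $K=1+\sup|v^TG_av|$. The supremum runs over all $a$, all $i\le j$, all real unit vectors $v$ supported on $\{i,j\}$, and all values of the entry $Y_{ij}=Y_{ji}$, with the other entries kept fixed. Thus $h\le K\le C/\tau$.

**Lemma 3.2.** *For $F=f(t,x)$ and $0<t\le t_1$,*
$$\Big|\frac d{dt}\mathbf EF-\mathbf E\mathcal LF\Big|\le C\tau^{-1/2}\,\mathbf E\{K^4f^*\}.$$

**Lemma 3.3.** *For $0\le t\le t_1$,*
$$\mathbf P\big(\min_a\Im\langle G_a\rangle\ge\kappa/2,\ K>C\big)\le CN^2e^{-cs}.$$

## 4 Estimates for the Stieltjes transform

Put
$$\theta_{ab}=\frac{\langle M_aM_b\rangle}{1-t\langle M_aM_b\rangle},\qquad q_{ab}=\tau(\langle G_aG_b\rangle-\theta_{ab}).$$
Then $\partial_t\theta_{ab}=\theta_{ab}^2$, and $|\theta_{ab}|\le C$ by Lemma 3.1(i). Let $\Omega=\Omega(t)$ be the event that $|d_a|\le s^{-3/4}$ and $|q_{ab}|\le s^{-1/2}$ for all $a,b$.

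**Proposition 4.1.** *For every $p\ge1$, uniformly in $t\le t_1$,*
$$\mathbf P(\Omega^c)\le Cs^{-p},\qquad\|h\|_p\le C,\qquad\|K\|_p\le C\tau^{-1/16}.$$

*Proof. Step 1: a differential inequality.* Let $u$ be the vector with components $s^{3/4}d_a$ and $s^{1/2}q_{ab}$. It is an affine function of $x$ whose linear part is $O(s^{-1/4})$. By (3.1) and (3.2),
$$\mathcal L(s^{3/4}d_a)=s^{3/4}d_a\Big(\theta_{aa}+\frac{q_{aa}-3/4}{\tau}\Big)+\frac{s^{3/4}}N\langle G_a^3\rangle,$$
$$\mathcal L(s^{1/2}q_{ab})=s^{1/2}q_{ab}\Big(2\theta_{ab}+\frac{q_{ab}-3/2}{\tau}\Big)+s^{1/2}\tau\,\mathcal E(G_a,G_b).$$
On the set $|u|\le2$ we have $h\le C$. There, (3.4) and (3.5) give
$$\Re\sum_l\bar u_l\mathcal Lu_l\le C|u|^2+C\tau^{-1}s^{-1/4}|u|,\qquad\Gamma(u_l)\le C\tau^{-1}s^{-1/2}.$$

Fix an integer $p\ge2$. Let $F=\phi(|u|^2)$, where $\phi$ is smooth and nondecreasing, equals $y^p$ on $[0,1]$, and is constant on $[2,\infty)$. Then $F$ is comparable to $\min(|u|,1)^{2p}$. Put $U=s^{-1/4}F^{1-1/(2p)}+s^{-p/2}$. Since $s^{-n/4}F^{1-n/(2p)}\le U$ for $1\le n\le2p$, the chain rule gives
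$$\mathcal LF\le CF+C\tau^{-1}U,\qquad f^*\le CU\,\mathbf 1_{|u|\le C_1}.$$

Suppose that on an interval $[0,t']$ we know that
$$\mathbf P\big(|u|\le C_1,\ K>C\tau^{-1/16}\big)=O(N^{-n})\quad\text{for every }n. \tag{4.1}$$
By Lemma 3.2, the bound $K\le CN$ and Jensen's inequality, $y=\mathbf EF$ then satisfies
$$y'\le C_2y+C_2\tau^{-1}\big(s^{-1/4}y^{1-1/(2p)}+s^{-p/2}\big),\qquad y(0)=0.$$
For a large constant $B$, the function $Be^{C_2t}s^{-p/2}$ satisfies the strict reverse inequality. Hence $\mathbf P(\Omega^c)\le y\le Cs^{-p/2}$ on $[0,t']$.

By Lemma 3.3, (4.1) holds as long as $s\ge N^{1/20}$. So the first assertion holds in this range. Applying Lemma 3.3 again, we get
$$\mathbf P(K>C)=O(N^{-n})\quad\text{for every }n,\text{ if }s\ge N^{1/20}. \tag{4.2}$$

*Step 2: comparison of scales.* Consider one matrix $S=S_a$, and let $\delta\in[\tau,1]$. Put
$$w=m+i\delta,\qquad m'=\langle(S-w)^{-1}\rangle,\qquad t_*=\frac{\Im w}{\Im m'}=\frac1{\langle|S-w|^{-2}\rangle}.$$
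Since $|S-w|^2\ge(1+c\delta)|S-m|^2$, we have $1+c\delta\le t_*\le C$. The number $E'=w-t_*m'$ is real. The matrix $\tilde S=(S-E')/\sqrt{t_*}$ is admissible, with $\tilde m=\sqrt{t_*}\,m'$ and a constant depending only on $\kappa$.

Mark with a tilde the objects belonging to $\tilde S$ at time $t/t_*$. Then $\tilde\tau\ge\max(\tau,c\delta)$, and
$$(\sqrt tH+S-z')^{-1}=t_*^{-1/2}\tilde G,\qquad z'=w-tm'.$$
Here $\Im z'\ge c\delta$ and $|z'-\tau m|\le C\delta$. The Stieltjes transform $g$ of any finite positive measure satisfies
$$|g(z)-g(z')|\le\frac{|z-z'|}{\Im z'}\Big(1+\frac{|z-z'|}{\Im z}\Big)\Im g(z'),$$
because $|\lambda-z'|/|\lambda-z|\le1+|z-z'|/\Im z$ for real $\lambda$. Taking $z=\tau m$, we obtain for this one matrix
$$h\le C(\delta/\tau)\tilde h,\qquad K\le C(\delta/\tau)\tilde K. \tag{4.3}$$

*Step 3: the remaining range.* Let $s\le N^{1/20}$. Choose $\delta=CN^{-19/20}$, so that $\tilde s\ge N^{1/20}$. By (4.2), (4.3) and a union bound over $a$, we have $K\le CN^{1/20}\le C\tau^{-1/16}$ outside an event of probability $O(N^{-n})$. Together with (4.2) and $K\le CN$, this proves the third assertion. It also proves (4.1) on $[0,t_1]$, and hence the first assertion.

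Finally, apply the first assertion to $\tilde S$. By (4.3),
$$\mathbf P(h>C\delta/\tau)\le C(N\delta)^{-p}\le C(\delta/\tau)^{-p},\qquad\tau\le\delta\le1 .$$
Since $h\le C/\tau$ and $p$ is arbitrary, the second assertion follows. ∎

We have $|d_a|+|q_{ab}|\le Ch$. Hölder's inequality therefore gives, for every $p$,
$$\mathbf E\{h^p\mathbf 1_{\Omega^c}\}\le Cs^{-p},\qquad\|d_a\|_p\le Cs^{-3/4},\qquad\|q_{ab}\|_p\le Cs^{-1/2}. \tag{4.4}$$
It also turns Lemma 3.2 into
$$\Big|\frac d{dt}\mathbf EF-\mathbf E\mathcal LF\Big|\le C\tau^{-3/4}\|f^*\|_{3/2}. \tag{4.5}$$
Below, $\alpha(t)$ denotes a function of the form $C(\tau^{-3/4}+\tau^{-1}s^{-1/2})$. Its integral over $[0,t_1]$ is bounded.

## 5 The product of two resolvents

The covariance of two counting functions is governed by $T_{ab}=\langle G_aG_b^*\rangle$.

**Proposition 5.1.** *Uniformly in $t\le t_1$,*
$$\Big\|T_{ab}-\frac{w_{ab}}{1-tw_{ab}}\Big\|_2\le C\tau^{-1}s^{-3/4}.$$

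Equation (3.2) amplifies errors, and inserting (3.5) into it would lose a factor growing with $N$. We therefore compare $T_{ab}$ with $T_{aa}$, which obeys the same equation and is known from (3.3).

*Proof. Step 1: an almost conserved quantity.* Write $w=w_{ab}$, $\beta=\beta_{ab}$ and $L=1+N|\beta|$. Put
$$\zeta_{ab}=N\tau^2\big[w(T_{aa}-T_{ab})-\beta T_{aa}T_{ab}\big], \tag{5.1}$$
$$\zeta=(\zeta_{ab},\zeta_{ba}),\qquad D=s(d_a-d_b),\qquad Q=\tau\langle|G_a-G_b|^2\rangle .$$
Both $\zeta$ and $D$ vanish at $t=0$. We have $Q=\tau(T_{aa}-T_{ab})+\tau(T_{bb}-T_{ba})$ and
$$\tau(T_{aa}-T_{ab})=\zeta_{ab}/s+\beta\tau(T_{aa}-T_{ab}+T_{aa}T_{ab}).$$
By (3.4), this implies
$$Q\le C(|\zeta|+h^2L)/s. \tag{5.2}$$

Let $A'$ be obtained from a word $A$ of length at least $2$ by changing the index $b$ to $a$ in some factors. Changing one factor at a time and using the Cauchy–Schwarz inequality, we get
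$$\langle|A-A'|^2\rangle\le CQ/\tau,\qquad|\langle A-A'\rangle|\le C\sqrt{hQ}. \tag{5.3}$$

Write $\mathcal E_{ab}=\mathcal E(G_a,G_b^*)$. Equations (3.1) and (3.2) give the exact identities
$$\mathcal LD=(\langle G_a^2\rangle-\tau^{-1})D+sd_b\langle G_a^2-G_b^2\rangle+\tau\langle G_a^3-G_b^3\rangle,$$
$$\begin{aligned}\mathcal L\zeta_{ab}={}&(T_{aa}+T_{ab}-2\tau^{-1})\zeta_{ab}+N\tau^2w(\mathcal E_{aa}-\mathcal E_{ab})\\&-N\tau^2\beta\big(T_{ab}\mathcal E_{aa}+T_{aa}\mathcal E_{ab}+\Gamma(T_{aa},T_{ab})\big).\end{aligned}$$

*Step 2: bounds on the terms.* On $\Omega$ we have $|\langle G_a^2\rangle|\le\alpha$. By (3.3) and $|T_{ab}|\le(T_{aa}+T_{bb})/2$, we also have $\Re(T_{aa}+T_{ab})-2/\tau\le\alpha$ there. Further, on $\Omega$, (3.4), (3.5) and (5.3) give
$$N\tau^2|\mathcal E_{aa}-\mathcal E_{ab}|\le\frac C\tau\big(s^{1/4}\sqrt Q+|D|\big),\qquad N\tau^2(|\mathcal E_{aa}|+|\mathcal E_{ab}|)\le\frac C\tau s^{1/4},$$
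$$|\beta|(T_{aa}+|T_{ab}|)\le\frac{CL}s,\qquad N\tau^2|\beta\,\Gamma(T_{aa},T_{ab})|\le\frac{CL}{\tau s^2},$$
$$\Gamma(D)\le\frac{CQ}\tau,\qquad\Gamma(\zeta_{ab})\le\frac C\tau\Big(Q+\frac{L^2}{s^2}\Big).$$
The same bounds hold with $a$ and $b$ interchanged. Hence on $\Omega$,
$$\mathcal L|D|^2\le\Big(\alpha-\frac2\tau\Big)|D|^2+\frac C\tau\big(s^{1/4}\sqrt Q\,|D|+Q\big), \tag{5.4}$$
$$\mathcal L|\zeta|^2\le\alpha|\zeta|^2+\frac C\tau|\zeta|\big(s^{1/4}\sqrt Q+|D|+Ls^{-3/4}\big)+\frac C\tau\Big(Q+\frac{L^2}{s^2}\Big). \tag{5.5}$$

Off $\Omega$, the identities of Step 1 and (3.4) bound the two left sides by $Ch^Cs^2/\tau$ and $Ch^C(s+L)^2/\tau$. By (4.4), the event $\Omega^c$ contributes at most $C/(\tau s^2)$ and $CL^2/(\tau s^2)$ to their expectations.

To apply (4.5) we need bounds on $f^*$. The variable $D$ is affine in $x$ with bounded linear part, so $f^*\le C(1+|D|)$ for $F=|D|^2$. In the coordinates $x_{ab}=N\tau^2T_{ab}=O(hs)$ we have
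$$\zeta_{ab}=w(x_{aa}-x_{ab})-N\beta s^{-2}x_{aa}x_{ab}.$$
Hence, for $F=|\zeta|^2$,
$$f^*\le Ch(1+L/s)|\zeta|+Ch^2(1+L/s)^2 .$$

*Step 3: integration.* Put $y_1=\mathbf E|\zeta|^2$, $y_2=\mathbf E|D|^2$ and $B=L+\sup_{t\le t_1}\sqrt{y_1}$. The number $B$ is finite, and $\mathbf EQ\le CB/s$ by (5.2). From (5.4), (4.5) and Young's inequality,
$$y_2'\le(\alpha-\tau^{-1})y_2+C\tau^{-1}(Bs^{-1/2}+\tau^{1/4}).$$
Gronwall's inequality, applied to $y_2/\tau$, yields $y_2\le C(Bs^{-1/2}+\tau^{1/4})$. Inserting this into (5.5) and using (4.5), we get
$$y_1'\le\alpha y_1+C\tau^{-1}(\gamma\sqrt{y_1}+\gamma^2),\qquad\gamma=\sqrt B\,s^{-1/4}+Ls^{-3/4}+\tau^{1/8}.$$

Let $\gamma_*=\sqrt B\,s^{-1/4}+Ls^{-3/4}+1$. The integrals of $\gamma/\tau$ and $\gamma^2/\tau$ over $[0,t]$ are at most $C\gamma_*(t)$ and $C\gamma_*(t)^2$. Therefore
$$\sup_{[0,t]}y_1\le C\gamma_*(t)\sup_{[0,t]}\sqrt{y_1}+C\gamma_*(t)^2,$$
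which gives $\sqrt{y_1}\le C\gamma_*$. In particular $B\le C(L+\sqrt B)$, so $B\le CL$. We conclude that
$$\|\zeta_{ab}\|_2\le C(s+L)s^{-3/4}. \tag{5.6}$$

*Step 4: solving for $T_{ab}$.* By (3.3), $\tau T_{aa}=1+e$ with $|e|\le C|d_a|$. Then (5.1) can be rewritten as
$$(1-tw)T_{ab}-w=we-\beta eT_{ab}-\zeta_{ab}/s .$$
By (4.4) and (5.6), the right side has $L^2$ norm at most $Cs^{-3/4}(1+|\beta|/\tau)$. Since $\Re\beta\ge0$ and $|\beta|\le2$,
$$c(\tau+|\beta|)\le|1-tw|=|\tau+t\beta|\le\tau+|\beta|. \tag{5.7}$$
Dividing by $1-tw$ completes the proof. ∎

## 6 Proof of Theorem 2.1

The matrices $H+S_a$ and $\sqrt{t_1}H+\sqrt{t_1}S_a$ have the same number of positive eigenvalues. By Lemma 3.1, $\sqrt{t_1}S_a$ is admissible. Replacing $S_a$ by it changes $m_a$ and $M_a$ by $O(1/N)$, and hence changes $\bar n_{S_a}(0)$ and $N\beta_{ab}$ by $O(1)$. So it suffices to prove (2.1) with $n_{S_a}(0)$ replaced by the number $n_a$ of positive eigenvalues of $\sqrt{t_1}H+S_a$.

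*Step 1: smoothing.* Let $z=m_a/N$ and $\eta=\Im z$, so that $|z|\le C\eta$. For real $\lambda$,
$$\Big|\pi\mathbf 1_{\lambda\le0}+\arg(\lambda-z)+\eta\,\Re\frac1{\lambda-z}\Big|\le C\eta\,\Im\frac1{\lambda-z}.$$
For $|\lambda|\le2|z|$ this holds because the right side is bounded below. For other $\lambda$ it follows by expanding the arctangent. Summing over the eigenvalues and using Lemma 3.1(iii), we get
$$n_a-\bar n_{S_a}(0)=\pi^{-1}\Im\ell_a(t_1)+O(h).$$
Put $X=\pi^{-1}\sum_ac_a\Im\ell_a$. By Proposition 4.1, $\|\Xi-X(t_1)\|_2\le C$.

*Step 2: drift and variance.* We have
$$\Gamma(X)=\frac2{\pi^2}\Big\langle\Big(\sum_ac_a\Im G_a\Big)^2\Big\rangle=\frac1{\pi^2}\sum_{a,b}c_ac_b\Re\big(T_{ab}-\langle G_aG_b\rangle\big).$$
Define
$$v(t)=\frac1{\pi^2}\sum_{a,b}c_ac_b\frac{w_{ab}}{1-tw_{ab}}=\frac1{\pi^2}\sum_{n\ge1}t^{n-1}\sum_{a,b}c_ac_bw_{ab}^n .$$
Since $(w_{ab})$ is a Gram matrix, the Schur product theorem gives $v\ge0$. By (3.1), (4.4) and Proposition 5.1,
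$$\|\mathcal LX\|_2+\|\Gamma(X)-v\|_2\le\alpha. \tag{6.1}$$
By (5.7) and Lemma 3.1(ii),
$$V':=\int_0^{t_1}v\,dt=-\frac1{\pi^2}\sum_{a,b}c_ac_b\log|1-t_1w_{ab}|=V+O(1).$$

*Step 3: Gaussian approximation.* For a $1$-Lipschitz function $\psi$, put
$$f(t,y)=\mathbf E\,\psi\Big(y+\Big(1+\int_t^{t_1}v\Big)^{1/2}Z\Big).$$
The first four $y$-derivatives of $f$ are bounded, and $\partial_tf+\frac v2f_{yy}=0$. Therefore
$$\mathcal Lf(t,X)=f_y\,\mathcal LX+\tfrac12f_{yy}\,(\Gamma(X)-v).$$
By (6.1) and (4.5), $|\frac d{dt}\mathbf Ef(t,X)|\le\alpha$. Integrating, and recalling that $X(0)=0$, we obtain
$$|\mathbf E\psi(X(t_1))-\mathbf E\psi(\sqrt{V'}Z)|\le C.$$

For $F=X^2$ the same estimates give
$$\Big|\frac d{dt}\mathbf EX^2-v\Big|\le\alpha\,(1+\|X\|_2).$$
It follows first that $\sup_t\|X\|_2\le\sqrt{V'}+C$, and then that $|\mathbf EX(t_1)^2-V'|\le C(1+\sqrt{V'})$. Thus $\|X(t_1)\|_2=\sqrt{V'}+O(1)$. This proves (2.1).

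For (2.2), take $k=2$ and $c_1=-c_2=1$. Then $V=\frac2{\pi^2}\log(1+\Lambda)+O(1)$, and (2.1) also gives $|\mathbf E\Xi|\le C$. ∎

## 7 Proofs of Theorems 2.2 and 2.3

Let $J$ be a compact set on which $\rho_0>0$. Constants may now depend on $J$ and on the data in Assumptions 1 and 2. Both $g_{\nu_S}$ and $g_{\nu_{S_0}}$ converge to $g_{\nu_0}$ locally uniformly in $\mathbb C_+$. The argument for Lemma 3.1(iv) then shows that $\omega_S$ and $\omega_{S_0}$ converge to $\omega_0$ uniformly on a neighborhood of $J$.

For $E,E'$ in this neighborhood, all the pairs below lie in the $\kappa$-bulk for a fixed $\kappa$. Assumption 2 gives the following bounds on their distances.

(a) For $(S_0,E)$ and $(S,E')$ with $|E-E'|=O(r/N)$, we have $cr\le\Lambda\le Cr$. Indeed, $\operatorname{Tr}|P|=O(r)$ and $\operatorname{Tr}P^2=\operatorname{Tr}(S-S_0)^2+O(r^2/N)$.

(b) If $|E-E'|$ is bounded below, then $cN\le\Lambda\le CN$ for any choice of the two matrices from $S,S_0$. Indeed, $\operatorname{Tr}P^2\ge(N-r)(E-E')^2$.

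(c) For $(S_0,E)$ and $(S_0,E')$, we have $\Lambda\le CN|E-E'|$.

*Proof of Theorem 2.2.* Apply Theorem 2.1 to $\sum_ic_i(\xi(E_i)-\bar\xi(E_i))$. By (a) and (b), $V=\sigma_r^2\sum_ic_i^2+O(1)$. The joint convergence follows by the Cramér–Wold theorem.

For (2.3) it remains to find the limit of $\bar\xi(E)/r$. The function $w\mapsto\langle\log(S-w)\rangle+(w-E)^2/2$ is stationary at $\omega_S(E)$. By Lemma 3.1(i), $|\omega_S(E)-\omega_{S_0}(E)|\le Cr/N$. So Lemma 3.1(iii) gives
$$\bar\xi(E)=\frac N\pi\int\arg(x-\omega_{S_0}(E))\,d(\nu_S-\nu_{S_0})(x)+O(r^2/N). \tag{7.1}$$
The distribution functions of $\nu_S$ and $\nu_{S_0}$ differ by at most $r/N$. Integration by parts therefore shows that $\bar\xi(E)=O(r)$, and that replacing $\omega_{S_0}$ by $\omega_0$ in (7.1) costs $o(r)$. Assumption 3 completes the proof. ∎

*Proof of Theorem 2.3.* Let $A(u)=\#\{j:\hat\lambda_j<u\}$ and $A_0(u)=\#\{j:\hat\lambda_j^0<u\}$. If $u=\bar n_S(E)$ with $E$ near $[E_-,E_+]$, then $A(u)-u=n_S(E)-\bar n_S(E)$. The same holds for $A_0$ and $S_0$.

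Divide $[\bar n_{S_0}(E_+),\bar n_{S_0}(E_-))$, whose length is of order $N$, into equal intervals $[u,u+b)$ with $b\sim\sqrt{\sigma_r}$. This divides $I$ into the blocks
$$I_u=\{j:A_0(u)<j\le A_0(u+b)\}.$$
By Theorem 2.1 and (c), $\mathbf E\big||I_u|-b\big|\le C\sqrt{\log b}$. Hence
$$\mathbf E\sum_u\big||I_u|-b\big|=o(N). \tag{7.2}$$

Consider the events
$$\mathcal A_u^-=\{A(u+y\sigma_r)\ge A_0(u+b)\},\qquad\mathcal A_u^+=\{A(u+b+y\sigma_r)\ge A_0(u)\}.$$
On $\mathcal A_u^-$, every $j\in I_u$ satisfies $\hat\lambda_j-\hat\lambda_j^0\le y\sigma_r$. Off $\mathcal A_u^+$, no $j\in I_u$ does.

Since $\bar\xi=O(r)$, the two energies in each event differ by $O(r/N)$. By Theorem 2.1, (a) and $b=o(\sigma_r)$, we have $\mathbf P(\mathcal A_u^\pm)\to\mathbf P(Z\le y)$ uniformly in $u$. By (b) and the Cramér–Wold theorem,
$$\mathbf P(\mathcal A_u^\pm\cap\mathcal A_{u'}^\pm)\to\mathbf P(Z\le y)^2$$
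uniformly over $|u-u'|\ge\varepsilon N$, for each fixed $\varepsilon>0$. Thus, for either sign, the proportion of blocks for which $\mathcal A_u^\pm$ occurs tends to $\mathbf P(Z\le y)$ in $L^2$. Together with (7.2), this proves the theorem. ∎

## Appendix A. Proof of auxiliary lemmas

*Proof of Lemma 3.1.* (i) Since $\langle M_aM_a^*\rangle=\langle M_bM_b^*\rangle=1$,
$$2\Re(1-\langle M_aM_b\rangle)=\langle|M_a-M_b^*|^2\rangle\ge|m_a-\bar m_b|^2\ge4\kappa^2 .$$
Put $P=S_b-S_a$ and $e=m_b-m_a$. Then
$$M_a-M_b=M_a(P-e)M_b. \tag{A.1}$$
Taking traces gives $e(1-\langle M_aM_b\rangle)=-\langle M_aPM_b\rangle$, so $|e|\le C\langle|P|\rangle$.

(ii) We have $2\Re\beta_{ab}=\langle|M_a-M_b|^2\rangle$. By (A.1) and (i), this is at most $C\langle P^2\rangle$. It is at least $|e|^2$ and at least $c\langle|P-e|^2\rangle$, and hence at least $c\langle P^2\rangle$. The resolvent identity for $M_a-M_b^*$ now gives
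$$(m_a-\bar m_b)\beta_{ab}=\langle M_aPM_b^*\rangle=\langle P|M_a|^2\rangle+O(\langle P^2\rangle).$$
Since $2\kappa\le|m_a-\bar m_b|\le2$, both bounds follow.

(iii) For $z\in\mathbb C_+$,
$$\int\log(x-z)\,d\mu_S(x)=\langle\log(S-\omega_S(z))\rangle+\tfrac12g_{\mu_S}(z)^2 .$$
Indeed, both sides have derivative $-g_{\mu_S}$ by (1.1), and their difference vanishes at $i\infty$. Take imaginary parts and let $z\to0$.

(iv) The function $w-g_{\nu_S}(w)$ vanishes at $m$. By (i), its derivative there has modulus at least $c$. Its second derivative is bounded near $m$. By Rouché's theorem, every uniformly small analytic perturbation of it has a zero close to $m$. ∎

*Proof of Lemma 3.2.* We use the cumulant formula [17, Proposition 18.1.4]. If $y$ is a centered real variable with finite fourth moment and $\varphi$ has three bounded continuous derivatives, then
$$\mathbf Ey\varphi(y)=\mathbf Ey^2\,\mathbf E\varphi'(y)+\tfrac12\mathbf Ey^3\,\mathbf E\varphi''(y)+O\big(\mathbf Ey^4\sup|\varphi'''|\big).$$
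Apply it, conditionally on the other entries, to each term of the sum in
$$\frac d{dt}\mathbf EF=\mathbf E\partial_tF+\frac1{2t}\sum_{i\le j}\mathbf E\,Y_{ij}\partial_{ij}F .$$
The second moment terms complete $\mathbf E\mathcal LF$. The remainder is bounded by
$$CN^{-3/2}\sum_{i\le j}\mathbf E|\partial_{ij}^3F|+CN^{-2}\sum_{i\le j}\mathbf E\sup_{Y_{ij}}|\partial_{ij}^4F|. \tag{A.2}$$

The $n$-th derivative of a coordinate of $x$ is a linear combination, with bounded coefficients, of terms $\operatorname{Tr}(\Delta_{ij}A_1\cdots\Delta_{ij}A_n)$, where the $A_l$ are words. Hence each term of $\partial_{ij}^nF$ is a derivative of $f$ times a product of $n$ entries of words, with indices in $\{i,j\}$.

Each such entry is at most $CK$, for every value of $Y_{ij}$. For words of length $1$ this follows by polarization. For longer words it follows from the Cauchy–Schwarz inequality and $(GG^*)_{ii}\le C|G_{ii}|/\tau$. Thus $\sup_{Y_{ij}}|\partial_{ij}^4F|\le CK^4f^*$.

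If $n=3$ and $i\ne j$, each of the indices $i,j$ occurs three times in the product, so at least one factor is off-diagonal. Therefore, for all $i\le j$,
$$|\partial_{ij}^3F|\le CK^2f^*\sum_A(|A_{ij}|+|A_{ji}|),$$
where the sum runs over finitely many words. By (3.4), $\sum_{i,j}|A_{ij}|\le CN^{3/2}(K/\tau)^{1/2}$. Substituting these bounds into (A.2) proves the lemma. ∎

*Proof of Lemma 3.3.* We begin with a small ball estimate. Let $v$ have independent real coordinates with arbitrary means, unit variances and fourth central moments at most $m_4$. Let $A$ be a fixed real symmetric matrix with $0\le A\le1$. We claim that
$$\mathbf P(v^TAv\le c\operatorname{Tr}A)\le Ce^{-c\operatorname{Tr}A}. \tag{A.3}$$

Let $v'$ be an independent copy of $v$. The square of the left side is at most $\mathbf P(|A^{1/2}(v-v')|^2\le4c\operatorname{Tr}A)$. In distribution, $v_l-v_l'=\varepsilon_l|v_l-v_l'|$ with independent uniform signs $\varepsilon_l$.

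Let $U=\{l:1\le|v_l-v_l'|\le C\}$. By the Paley–Zygmund and Markov inequalities, each $l$ belongs to $U$ independently with probability at least $c$. By Chernoff's bound, $\sum_{l\in U}A_{ll}\ge c\operatorname{Tr}A$ outside an event of probability $e^{-c\operatorname{Tr}A}$.

Condition on everything except the signs indexed by $U$. For a vector $\varepsilon$ of independent signs, any matrix $B$ and any vector $y$, [19, Corollary 2.4] states that
$$\mathbf P\big(|B\varepsilon-y|<\tfrac12\|B\|_{\mathrm{HS}}\big)\le2\exp\big(-c\|B\|_{\mathrm{HS}}^2/\|B\|^2\big).$$
We take $B$ with columns $|v_l-v_l'|A^{1/2}e_l$, $l\in U$. Then $\|B\|\le C$ and $\|B\|_{\mathrm{HS}}^2\ge\sum_{l\in U}A_{ll}$. This proves (A.3).

We turn to the lemma. We may assume that $s$ is large. We may also assume that $t\ge1/2$, since $K\le C/\tau$. Fix $a$ and $i<j$, and put $\eta=\tau\Im m_a$. Let $\hat G$ be the resolvent of the minor with rows and columns $i,j$ removed, and let $A=\eta\Im\hat G$. Then $0\le A\le1$. By interlacing, $\Im\langle G_a\rangle\ge\kappa/2$ implies $\operatorname{Tr}A\ge cs$.

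Let $b_1,b_2$ be the columns $i,j$ of $Y+S_a$ with rows $i,j$ removed, and let $B=(b_1,b_2)$. By the Schur complement formula, the inverse of the $\{i,j\}$ block of $G_a$ has imaginary part at most $-\eta^{-1}B^TAB$. So, whatever the entries of $Y$ in this block are, the norm of the block of $G_a$ is at most
$$\eta\operatorname{Tr}(B^TAB)^{-1}=\frac\eta{b_1^TA_1b_1}+\frac\eta{b_2^TA_2b_2}.$$
Here $A_1=A^{1/2}\Pi A^{1/2}$, where $\Pi$ projects onto the orthogonal complement of $A^{1/2}b_2$. The matrix $A_2$ is defined in the same way from $b_1$.

Each $A_l$ is independent of $b_l$, and satisfies $0\le A_l\le1$ and $\operatorname{Tr}A_l\ge\operatorname{Tr}A-1$. Apply (A.3) to $v=\sqrt{N/t}\,b_l$. On the event $\operatorname{Tr}A\ge cs$, it gives $b_l^TA_lb_l\ge cs/N\ge c\eta$, except with probability $Ce^{-cs}$. A union bound over $a,i,j$ completes the proof. ∎
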